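# Multi-step boosting of local quasi-likelihood estimators: higher-order bias reduction, and efficiency over Gevrey classes in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract** For quasi-likelihood regression with $d$ covariates, this paper analyzes $B$ steps of the boosting algorithm of Ueki and Fueda, who justified one step for $d=1$. We assume a concave quasi-likelihood, analytic link and variance functions, and responses with an exponential moment. There are three results: (a) for fixed $B$, a compactly supported kernel and sufficiently smooth regression function and design density, the estimator is asymptotically normal at interior points, with an explicit bias of order $h^{2B+2}$, (b) for the hyperbolic secant kernel and polynomially growing $B$, bias reduction of every order holds on a whole cube, up to logarithms and an explicit remainder, when the design density is merely bounded above and below and (c) in exponential families, suitable tuning of the latter estimator attains the exact asymptotic minimax risk over Gevrey classes, at any interior continuity point of the design density.

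**Keywords** Asymptotic efficiency · Bias reduction · Boosting · Generalized linear models · Kernel regression · Local quasi-likelihood

## 1 Introduction

This paper concerns nonparametric regression for responses, such as counts and proportions, that are usually described by generalized linear models. The simplest of the local quasi-likelihood estimators of Fan et al. (1995) is the local constant fit, whose bias is $O(h^2)$ for a bandwidth $h$. Ueki and Fueda (2010) boosted this fit by a sequence of scalar maximizations. They showed that one step gives bias $O(h^4)$ and variance $O\{(nh)^{-1}\}$. Their theorem treats a scalar covariate, an interior point, a design density with four derivatives and $h\propto n^{-1/9}$. They left the analysis of further steps open.

More is known for squared error loss, where the algorithm is linear (Di Marzio and Taylor 2008). The closest result is that of Park et al. (2009). They proved that a fixed number of steps attains the optimal interior rate for a regression function of smoothness $s$, provided that the design density has smoothness $s-1$. For spline and reproducing kernel learners, Bühlmann and Yu (2003) and Wei et al. (2019) obtained optimal global rates by early stopping, and Cheng et al. (2026) constructed confidence bands for kernel gradient flow.

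Exact minimax constants are known for estimators built for that purpose. Golubev et al. (1996) and Lepski and Levit (1998) treat analytic and infinitely differentiable signals in Gaussian noise, and Efromovich (1996) treats integrated risk in likelihood regression. The form of our constant comes from the first two papers. To our knowledge, it has not been shown before that a boosted local constant fit attains such a constant, even for squared error loss.

We leave the algorithm unchanged and assume concavity, analytic link and variance functions, and an exponential moment. Theorem 1 gives the bias constant and the interior limit law after any fixed number of steps under a smooth design. Theorem 2, the main result, lets the number of steps grow for the hyperbolic secant kernel. Its bias bound needs no smoothness of the design density and holds up to the boundary of a cube. Theorem 3 shows that, in exponential families and over Gevrey classes, no estimator has a smaller asymptotic maximal risk at an interior continuity point of the design density.

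## 2 Boosted local constant quasi-likelihood estimators

### 2.1 The model

We observe independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Write $m(x)=E(Y|X=x)$ and $\sigma^2(x)=\mathrm{var}(Y|X=x)$. The target is $\eta=g(m)$ for a known link $g$. Given a working variance function $V$, the quasi-likelihood $Q$ satisfies

$$\partial Q(m,y)/\partial m=(y-m)/V(m).\tag{1}$$

Only Theorem 3 requires $\sigma^2=V(m)$. We put

$$\rho=\{g'(m)^2V(m)\}^{-1},\qquad \mathcal V=\sigma^2g'(m)^2/f .$$

### 2.2 The boosting algorithm

Let $K_h(z)=h^{-d}K(z/h)$ for a kernel $K$.

**Algorithm 1** (Ueki and Fueda 2010) *Step 1 (initialization)* Put $\hat\eta_0=g(\hat m_0)$, where

$$\hat m_0(x)=\sum_iK_h(X_i-x)Y_i\Big/\sum_iK_h(X_i-x).$$

*Step 2 (iteration)* For $b=0,\ldots,B-1$, put $\hat\eta_{b+1}=\hat\eta_b+\delta_b$, where

$$\delta_b(x)=\operatorname*{argmax}_{\delta\in\mathbb R}\sum_iQ[g^{-1}\{\hat\eta_b(X_i)+\delta\},Y_i]K_h(X_i-x).\tag{2}$$

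The estimator can be undefined, for example when all Poisson counts vanish. Statements about moments therefore use $\tilde\eta_B$, which is $\hat\eta_B$ truncated to $[-n,n]$, and is zero when $\hat\eta_B$ is undefined.

### 2.3 The kernel and the function classes

For growing $B$ we use the hyperbolic secant kernel $K$, with Fourier transform $\Phi$:

$$K(z)=\prod_{j=1}^d\tfrac12\operatorname{sech}(\pi z_j/2),\qquad \Phi(t)=\prod_{j=1}^d\operatorname{sech}t_j.\tag{3}$$

Let $R$ be a positive log-convex function on $[0,\infty)$ that decreases to zero. The class $\Sigma(R)$ consists of the functions $\eta:\mathbb R^d\to[-R(0),R(0)]$ with the following property. For each $u\ge0$ there is a real function $\eta^{[u]}$, with distributional Fourier transform supported in $\{|t|_1\le u\}$, such that $\sup|\eta-\eta^{[u]}|\le R(u)$. Here $|t|_1=\sum_j|t_j|$.

*Example 1 (Hölder classes)* By extension to $\mathbb R^d$ and Jackson's theorem, every Hölder ball of order $s>0$ on $[0,1]^d$ is covered by $R(u)=R_0(1+u)^{-s}$ for some $R_0$.

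*Example 2 (Gevrey classes)* The choice $R(u)=R_0\exp(-\gamma u^r)$, with $\gamma>0$ and $0<r<1$, gives a class of infinitely differentiable functions.

## 3 Bias reduction and efficiency properties

We begin with fixed $B$. When $\int zz^{\mathsf T}K(z)dz=\mu_2I$, define

$$\mathcal L_wu=\frac{\mu_2}2(\Delta u+2\nabla u\cdot\nabla\log w),\qquad T_{K,B}=\sum_{j=1}^{B+1}(-1)^{j-1}\binom{B+1}jK^{*j},$$

where $K^{*j}$ is the $j$-fold convolution.

**Theorem 1** *Fix $B\ge0$ and assume conditions (i)–(iv) of the Appendix. In particular, $K$ has compact support, and $f$ and $\eta$ have $2B+2$ continuous derivatives near the interior point $x_0$. If $h\to0$ and $nh^d\to\infty$, there are nonrandom numbers*

$$\bar\eta_B=\eta(x_0)+h^{2B+2}\beta_B(x_0)+o(h^{2B+2}),\qquad \beta_B=(-\mathcal L_{f\rho})^B\{g'(m)\mathcal L_fm\},$$

*such that $(nh^d)^{1/2}\{\hat\eta_B(x_0)-\bar\eta_B\}$ converges in law to $\mathcal N\{0,\mathcal V(x_0)\int T_{K,B}^2\}$.*

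For $B=d=1$, these are the bias order and the variance constant of Ueki and Fueda (2010). For constant $\rho$, the recursion for $\beta_B$ is that of Park et al. (2009). Every step uses two more derivatives of $f$. The next theorem removes this requirement. Put

$$\Lambda=h^{-1}\log(B+1),\qquad c_d=(\pi^dd!)^{-1}.$$

**Theorem 2** *Assume conditions (i), (ii), (v) and (vi) of the Appendix. In particular, $K$ is (3), $\eta\in\Sigma(R)$, $f$ is bounded away from zero and infinity on its support $[0,1]^d$, and $B\to\infty$ at most polynomially in $n$. Fix $0<\kappa<1/(2d)$ and let*

$$r_n=(\log n)^{2d+1}\{R(\Lambda)+B^{-\kappa}\}+(\log n)^{10d+6}/(nh^d).$$

(a) *There are a constant $C$ and sums $Z(x)$ of independent centered variables such that, for large $n$, with probability at least $1-n^{-8}$,*

$$\sup_{x\in[0,1]^d}|\hat\eta_B(x)-\eta(x)-Z(x)|\le Cr_n.\tag{4}$$

*Moreover, $\sup_{x\in[0,1]^d}|E\tilde\eta_B(x)-\eta(x)|\le Cr_n$.*

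(b) *Assume also (iii), that $f$ and $\sigma^2$ are continuous and positive at the interior point $x_0$. Then*

$$\mathrm{var}\,Z(x_0)\sim s_n^2:=c_d\mathcal V(x_0)\Lambda^d/n .$$

*If $r_n=o(s_n)$, then $\{\hat\eta_B(x_0)-\eta(x_0)\}/s_n$ converges in law to $\mathcal N(0,1)$, and $E\{\tilde\eta_B(x_0)-\eta(x_0)\}^2\sim s_n^2$.*

For the kernel (3), Plancherel's identity gives $\int T_{K,B}^2\sim c_d(\log B)^d$, so the variance has the same form as in Theorem 1. Limit laws for $g^{-1}(\hat\eta_B)$ follow from both theorems by the delta method.

In Example 1, take $B=n^{2d}$, $\kappa=1/(3d)$ and $\Lambda=\{n(\log n)^{4d+3}\}^{1/(2s+d)}$. Then (vi) holds and $r_n=o(s_n)$. For every $s>0$, we obtain a centered normal limit at the optimal rate $n^{-s/(2s+d)}$ up to a logarithmic factor, without any derivative of $f$. In Example 2, not even a constant factor is lost.

**Theorem 3** *Suppose that, given $X$, the response follows a regular natural exponential family with mean space $g^{-1}(\mathbb R)$ and variance function $V$. Assume (i) and (v), with $R$ as in Example 2, and let $f$ be continuous at $x_0\in(0,1)^d$. Take $B=n^{2d}$ and determine $h$ by*

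$$\gamma\Lambda^r=\tfrac12\log n+(2d+1)\log\log n.$$

*For an estimator $T_n$, define*

$$\mathcal R_n(T_n)=n\Big(\frac{2\gamma}{\log n}\Big)^{d/r}\sup_{\eta\in\Sigma(R)}(f\rho)(x_0)\,E_\eta\{T_n-\eta(x_0)\}^2 .$$

*Then*

$$\lim_{n\to\infty}\mathcal R_n\{\tilde\eta_B(x_0)\}=\lim_{n\to\infty}\ \inf_{T_n}\mathcal R_n(T_n)=\frac1{\pi^dd!},$$

*where the infimum is over all estimators, including those that know $f$.*

The proofs are in the Appendix. The main difficulty is that each of the $B$ steps makes a linearization error, and the early errors can be far larger than $s_n$. We show that the later steps remove them.

## 4 Illustrations

We evaluate the formulas for $d=1$, the log link and the uniform design on $[0,1]$, where $\beta_0=\mu_2(\eta''+\eta'^2)/2$.

In the Poisson model $\rho=m$, and so $\beta_{b+1}=-\mu_2(\beta_b''+2\eta'\beta_b')/2$. The mean squared error in Theorem 3 is asymptotic to $\{\log n/(2\gamma)\}^{1/r}/\{\pi nm(x_0)\}$.

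In the exponential model $\rho=1$, and so $\beta_B=(-\mu_2/2)^B\beta_0^{(2B)}$. The corresponding mean squared error is asymptotic to $\{\log n/(2\gamma)\}^{1/r}/(\pi n)$.

## 5 Concluding remarks

In the setting of Theorem 3, a positive kernel and scalar maximizations suffice for asymptotic efficiency. Several limitations remain. First, our conditions on $g$, $V$, $K$ and the tails of $Y$ differ from those of Ueki and Fueda (2010) and are more restrictive, although they cover their three models and logistic and probit regression. Second, $B=n^{2d}$ is a sufficient choice for the theory, not a practical recommendation, and the choice of $h$ uses the smoothness parameters. Third, the Hölder bound loses a logarithmic factor, and Theorem 3 excludes the analytic case $r=1$.

## Appendix: Proofs of Theorems 1–3

*Preliminary* Put $q_j(t,y)=\partial_t^jQ\{g^{-1}(t),y\}$, $\xi_i=q_1\{\eta(X_i),Y_i\}$ and $N=nh^d$. By (1), $q_j$ is affine in $y$. Given $X_i$, the variable $\xi_i$ has mean zero and variance $\sigma^2\rho^2g'(m)^2$, and $q_2\{\eta(X_i),Y_i\}$ has mean $-\rho$, all evaluated at $X_i$.

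The conditions are as follows, with fixed positive constants $C_0$ and $k_0$.

(i) $g^{-1}$ is real analytic on $\mathbb R$ with nonvanishing derivative, $V$ is positive and real analytic on $g^{-1}(\mathbb R)$, and $q_2(t,y)<0$ for all real $t$ and all possible responses $y$.

(ii) $E\{\exp(|Y|/C_0)\mid X\}\le C_0$.

(iii) $x_0$ is interior to the support of $f$, and $f$ and $\sigma^2$ are continuous and positive at $x_0$.

(iv) $K$ is an even, Lipschitz, compactly supported density with $\int zz^{\mathsf T}K=\mu_2I$, and $f,\eta\in C^{2B+2}$ near $x_0$.

(v) $K$ is (3), $\eta\in\Sigma(R)$, and $f$ is supported on $[0,1]^d$ with $C_0^{-1}\le f\le C_0$ there.

(vi) $B\to\infty$, $B+1\le n^{k_0}$, $N\ge n^{1/k_0}$, $h\log\log n\to0$, and $\sup_{1\le u\le k_0\log n}u^qR(u/h)\to0$ for every $q>0$.

By (i), $q_j(t,y)$ is holomorphic in $t$ and is $O(1+|y|)$ on a complex neighborhood of any compact real interval. Also, a real zero of the derivative of the objective in (2) is its unique maximizer.

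### A.1 Proof of Theorem 1

A step (2) started from a constant produces $\hat\eta_0$. We may thus put $\hat\eta_{-1}=\bar\eta_{-1}\equiv\eta(x_0)$.

*Bias* For $b\ge-1$, let $\bar\eta_{b+1}(x,h)=\bar\eta_b(x,h)+\bar\delta_b(x,h)$, where $\bar\delta_b$ solves

$$\int K(z)\,q_1\{\bar\eta_b(x+hz,h)+\delta,\ m(x+hz)\}f(x+hz)\,dz=0.\tag{5}$$

At $(x,h,\delta)=(x_0,0,0)$ the left side vanishes, and its $\delta$-derivative is $-(f\rho)(x_0)$. By induction and the implicit function theorem, each $\bar\eta_b$ is $C^{2B+2}$ jointly in $(x,h)$ near $(x_0,0)$, and $\bar\eta_b(x,0)=\eta(x)$ for $b\ge0$.

Put $\bar e_b=\bar\eta_b-\eta$. Since $\bar\eta_0=g\{K_h*(mf)/K_h*f\}$, we have $\bar e_0=h^2\{\beta_0+o(1)\}$. Suppose that $\bar e_b=h^{2b+2}\{\beta_b+o(1)\}$ near $x_0$, with $b<B$. Taylor's formula in $h$, with integral remainder, shows that $h^{-2b-2}\bar e_b$ extends to a $C^2$ function of $(x,h)$. Hence

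$$F(z):=\bar e_b(x+hz,h)-\bar e_b(x,h)=O(h^{2b+3}).$$

At the solution, the first argument of $q_1$ in (5) equals $\eta(x+hz)+\bar e_{b+1}(x,h)+F(z)$. As $q_1(\eta+e,m)=-\rho e+O(e^2)$,

$$\begin{aligned}\bar e_{b+1}(x,h)\{(f\rho)(x)+o(1)\}&=-\int K(z)F(z)(f\rho)(x+hz)dz+O(h^{4b+6})\\&=-h^{2b+4}\{(f\rho\,\mathcal L_{f\rho}\beta_b)(x)+o(1)\}.\end{aligned}$$

This proves the expansion of $\bar\eta_B=\bar\eta_B(x_0,h)$.

*Variance* Let $X_i'=(X_i-x_0)/h$ and $U_b(y)=N^{1/2}\{\hat\eta_b(x_0+hy)-\bar\eta_b(x_0+hy,h)\}$. Define

$$U(y)=\{(f\rho)(x_0)\}^{-1}N^{-1/2}\sum_iK(X_i'-y)\xi_i .$$

Let $\mathbb G_b(y,\delta)$ be the centered version of $N^{-1/2}\sum_iK(X_i'-y)q_1\{\bar\eta_b(X_i,h)+\delta,Y_i\}$. On compact sets, the summands are Lipschitz in $(y,\delta)$ with constant $C(1+|Y_i|)1\{|X_i'|\le C\}$. Rosenthal's inequality therefore bounds the $k$th moment of an increment by $C_k$ times the $k$th power of the distance. By Kolmogorov's criterion, $\mathbb G_b$ and $U$ are tight as continuous processes.

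The variance of $\mathbb G_b(y,0)-(f\rho)(x_0)U(y)$ tends to zero, and $\bar\delta_b=\bar\delta_b(x_0+hy,h)\to0$. Hence $\mathbb G_b(y,\bar\delta_b)=(f\rho)(x_0)U(y)+o_p(1)$. Here and below, remainders are uniform on compact sets.

Suppose that $U_b$ differs by $o_p(1)$ from a tight sequence of continuous processes, as $U_{-1}=0$ does. The law of large numbers for $N^{-1}\sum_i\phi(X_i')q_2\{\eta(X_i),Y_i\}$ holds uniformly over any compact family of continuous functions $\phi$ with a common compact support, by a finite covering. Thus (5) and Taylor expansion give

$$\begin{aligned}&N^{-1/2}\sum_iK(X_i'-y)q_1\{\hat\eta_b(X_i)+\bar\delta_b+N^{-1/2}t,Y_i\}\\&\qquad=(f\rho)(x_0)\{U(y)-K*U_b(y)-t\}+o_p(1).\end{aligned}$$

The left side decreases in $t$. With probability tending to one it has a zero, and that zero is $U-K*U_b+o_p(1)$. Therefore $U_{b+1}=U_b+U-K*U_b+o_p(1)$. By induction,

$$U_B(0)=\{(f\rho)(x_0)\}^{-1}N^{-1/2}\sum_iT_{K,B}(X_i')\xi_i+o_p(1).$$

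Lyapunov's theorem completes the proof. ∎

### A.2 Proof of Theorem 2

*Notation* Constants $c,C>0$ and terms $o(1)$ in the proof of (a) are uniform over $\Sigma(R)$, and $n$ is large. Put

$$p=2d+1,\quad L_k=1+\log(k+1),\quad \varepsilon_n=(\log n)^{d+1}N^{-1/2},\quad \tau=n^{-k_0-1}.$$

Note that $\tau(B+1)\le\varepsilon_n$.

We divide the covariates by $h$, so that they lie in $\Omega=[0,1/h]^d$. We write $f(x)$, $\eta(x)$ and so on for the original functions evaluated at $hx$. The norm $\|\cdot\|_\infty$ is the supremum over $\Omega$.

For a function $F(x,y)$, let $P_nF$ be the measure with mass $F(X_i,Y_i)/N$ at each $X_i$. Its mean $PF$ has density $f(x)E\{F(x,Y)|X=x\}$. For a measure $\zeta$ on $\Omega$, write $K\zeta(z)=\int K(z-x)\zeta(dx)$. Define

$$\mu=f\rho\,dx,\quad D=K\mu,\quad \nu=\mu/D,\quad Au=K(u\nu),\quad \Pi_k=(1-A)^k,$$

$$\xi=P_nq_1(\eta,y),\quad \mu_n=-P_nq_2(\eta,y),\quad \psi_b=P_nq_1(\hat\eta_b,y),\quad v_b=K\psi_b,\quad e_b=\hat\eta_b-\eta .$$

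On $\Omega$, both $D$ and the density of $\nu$ lie between $c$ and $C$.

Let $\mathbb T$ and $\mathbb T'$ be the tubes in $\mathbb C^d$ given by $\max_j|\mathrm{Im}\,z_j|\le1/2$ and $\max_j|\mathrm{Im}\,z_j|\le1/(2d)$. "Holomorphic on a closed set" means holomorphic near it. Let $H$ be the complex reproducing kernel Hilbert space of $K$, and put $K^x=K(\cdot-x)$. With $\mathcal F$ denoting the Fourier transform,

$$\|u\|_H^2=(2\pi)^{-d}\int|\mathcal Fu|^2/\Phi=2^{-d}\sum_{y\in\{\pm1/2\}^d}\int|u(x+iy)|^2dx.\tag{6}$$

By the Paley–Wiener theorem, $H$ is the Hardy space $H^2$ of the interior of $\mathbb T$ (Stein and Weiss 1971, Chap. III). Thus multiplication by a bounded function $\theta$ holomorphic on $\mathbb T$ has norm at most $\sup_{\mathbb T}|\theta|$. The Cauchy–Schwarz inequality gives $|u(z)|\le C\|u\|_H$ when $\max_j|\mathrm{Im}\,z_j|\le1/4$.

If $\iota:H\to L^2(\nu)$ is restriction, then $A$ equals $\iota^*\iota$ on $H$ and $\iota\iota^*$ on $L^2(\nu)$. Since $AD=D$, Schur's test gives $\|\iota\iota^*\|\le1$. Hence $0\le A\le1$ on $H$, and $\langle Au,w\rangle_H=\int u\bar w\,d\nu$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

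Partition $\Omega$ into congruent cubes $J=\prod_jJ_j$ of side between 1 and 2, and let

$$J^+=\{z\in\mathbb C^d:\mathrm{dist}(z_j,J_j)\le1/(4d)\text{ for all }j\}.$$

Let $\|\zeta\|_*$ be the least constant such that

$$\Big|\int_J\phi\,d\zeta\Big|\le\|\zeta\|_*\big(\sup_J|\phi|+\tau\sup_{J^+}|\phi|\big)$$

for all $J$ and all $\phi$ holomorphic on $J^+$. Clearly $\|\zeta\|_*\le\max_J|\zeta|(J)$.

For real $u$ and $|v|<\pi/2$, we have $\cosh u\cos v\le|\cosh(u+iv)|\le\cosh u$ and $|\arg\cosh(u+iv)|\le|v|$. Also $K(x)\asymp e^{-\pi|x|_1/2}$. It follows that

$$|K\zeta(z)|\le C\|\zeta\|_*D(\mathrm{Re}\,z)\ \text{ on }\mathbb T,\qquad \mathrm{Re}\,K(z)\ge2^{-1/2}K(\mathrm{Re}\,z)\ \text{ on }\mathbb T'.\tag{7}$$

In particular, $|D(z)|\ge cD(\mathrm{Re}\,z)$ on $\mathbb T'$.

We use two classical polynomial facts, applied coordinatewise. First, if $\phi$ is holomorphic on $J^+$, its Chebyshev coefficients on $J$ have modulus at most $2^d\sup_J|\phi|$. Truncation at degree $l$ in each variable leaves an error of at most $Ce^{-cl}\sup_{J^+}|\phi|$ (Trefethen 2013, Chap. 8). Second, Legendre expansion shows that the supremum on $J$ of such a polynomial is at most $C(l+1)^d$ times its $L^2(J)$ norm. Taking $l=\lceil CL_k\rceil$ gives

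$$\|\phi\|_\infty\le CL_k^d|\phi|_k\quad(\phi\in H),\qquad\text{where } |\phi|_k^2=\|\phi\|_\nu^2+\|\phi\|_H^2/(k+1).\tag{8}$$

*Sampling error* The approximant $\eta^{[u]}$ is bounded by $2R(0)$ on $\mathbb R^d$. We use Bernstein's bound: a bounded function with spectrum in $\{|t|_1\le s\}$ is entire, and its modulus on $\mathbb T$ is at most $e^{s/2}$ times its supremum on $\mathbb R^d$. After rescaling, this applies to $\eta^{[u]}$ with $s=hu$.

**Lemma 1** *The following holds with probability at least $1-n^{-8}$. Each cube has $P_n(1+|y|)$-measure at most $C$. Moreover,*

$$\|\chi\,(P_nF-PF)\|_*\le\varepsilon_n\big(\|\chi\|_\infty+\tau\sup_{\mathbb T'}|\chi|\big)$$

*for every $\chi$ holomorphic on $\mathbb T'$ and every $F$ among $1$, $y$, $q_1(\eta,y)$, $q_2(\eta,y)$ and $q_2(\eta,y)(\eta^{[\Lambda]}-\eta)/R(\Lambda)$.*

*Proof* All these functions are $O(1+|y|)$. Apply Bernstein's probability inequality, using (ii), with a union bound over at most $n$ cubes. With the stated probability, the mass bound holds, and $|\int_JT\,d(P_nF-PF)|\le C(\log n/N)^{1/2}$ for every tensor Chebyshev polynomial $T$ of $J$ of degree at most $C'\log n$ in each variable. For $C'$ large, Chebyshev expansion gives

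$$\Big|\int_J\phi\,d(P_nF-PF)\Big|\le\varepsilon_n\big(\sup_J|\phi|+\tau^2\sup_{J^+}|\phi|\big).$$

Apply this with $\chi\phi$ in place of $\phi$. ∎

*The linear iteration* Let $\omega_x(z)=\prod_j\operatorname{sech}\{c_1(z_j-x_j)\}$ for a small constant $c_1>0$. Put

$$[u]=\sup_{x\in\Omega}\|\omega_xu\|_H,\qquad \|u\|_{(k)}=\|u\|_\infty+(k+1)^{-1/2}[u].$$

By (7), $\|D\|_{(0)}\le C$. The next proof adapts the weighted resolvent method of Combes and Thomas (1973).

**Lemma 2** *Let $0\le k\le B$. For a real measure $\zeta$ on $\Omega$, points $x,y\in\Omega$, $u\in H$ and a bounded function $w$ on $\Omega$,*

(a) $\|\Pi_kK\zeta\|_{(k)}\le CL_k^{2d}\|\zeta\|_*/(k+1)$,

(b) $|\Pi_kK^y(x)|\le CL_k^{2d}\omega_x(y)/(k+1)$,

(c) $\|\Pi_ku\|_\infty\le CL_k^d(k+1)^{-1/2}[u]$,

(d) $\|\Pi_kw\|_\infty\le CL_k^p\|w\|_\infty$.

*Proof* Put $\lambda=1/(k+1)$. Let $\mathcal C$ be the boundary of the quadrilateral with vertices $-\lambda$, $1\pm i/2$ and $3/2$. On its right edges, $|1-z|\le1/2$. On its left edges, $z=-\lambda+s(1+\lambda\pm i/2)$ with $0\le s\le1$, so that $|1-z|\le1+\lambda-s/2$ and $\mathrm{dist}(z,[0,1])\ge\max(s/2,\lambda-2s)$. Consequently, for $z\in\mathcal C$ and $t\in[0,1]$,

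$$|z|\ge c\lambda,\qquad |z-t|\ge c(|z|+t),\qquad \oint_{\mathcal C}|1-z|^k|dz|\le C\lambda.\tag{9}$$

Write $\omega=\omega_x$. Suppose that $F\in H$ satisfies $|\langle F,\omega\phi\rangle_H|\le M_0|\phi|_k$ for all $\phi\in H$. For $z\in\mathcal C$, put $F_z=(z-A)^{-1}F$ and $\phi=\omega F_z$. Since $|\bar\omega/\omega-1|\le dc_1$ on $\mathbb T$, (6) gives

$$\langle F,\omega\phi\rangle_H=z\langle F_z,\omega^2F_z\rangle_H-\|\phi\|_\nu^2=z(1+\vartheta)\|\phi\|_H^2-\|\phi\|_\nu^2,\qquad|\vartheta|\le dc_1 .$$

Apply (9) with $t=\|\phi\|_\nu^2/\|\phi\|_H^2$. For small $c_1$, the right side has modulus at least $c|\phi|_k^2$. Thus $|\omega F_z|_k\le CM_0$. Cauchy's formula $\Pi_kF=(2\pi i)^{-1}\oint_{\mathcal C}(1-z)^kF_z\,dz$, together with (8) and $\omega(x)=1$, yields

$$|\omega\Pi_kF|_k\le C\lambda M_0,\qquad |\Pi_kF(x)|\le CL_k^d\lambda M_0 .$$

For $F=K\zeta$, summing over the cubes gives $|\int\omega\phi\,d\zeta|\le C\|\zeta\|_*(\|\phi\|_\infty+\tau\|\phi\|_H)$. By (8), we may take $M_0=CL_k^d\|\zeta\|_*$. For $F=K^y$ take $M_0=CL_k^d\omega_x(y)$, and for $F=u$ take $M_0=(k+1)^{1/2}[u]$. These choices prove (a)–(c). Finally, $\Pi_kw=w-\sum_{l<k}\Pi_lK(w\nu)$, so (a) implies (d). ∎

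The following lemma is what removes the early linearization errors.

**Lemma 3** *Let $\theta$ be holomorphic on $\mathbb T'$ with $|\theta|\le1$ there. For $u\in H$, $j\ge0$ and $0\le k\le B$,*

$$\|\Pi_k(\theta u)\|_\infty\le CL_k^p\Big(\frac{j+1}{j+k+1}\Big)^\kappa\|u\|_{(j)} .$$

*Proof* For $k\le j$, use Lemma 2(d). Otherwise put $\lambda=(j+1)/(k+1)$ and $a=1/(2d)$. Poisson's formula for a strip, applied in each coordinate, gives $\theta=K_a*\theta^\circ$ on $\mathbb R^d$. Here $K_a=a^{-d}K(\cdot/a)$, and $\theta^\circ(x)$ is the average of $\theta(x+iy)$ over $y\in\{\pm a\}^d$.

Split $K_a=K^{(1)}+K^{(2)}$, where

$$\mathcal FK^{(1)}(t)=\Phi(at)\frac{\Phi(t)}{\Phi(t)+\lambda},\qquad \mathcal FK^{(2)}(t)=\Phi(at)\frac{\lambda}{\Phi(t)+\lambda}.$$

The two fractions are at most $(\Phi/\lambda)^{1/2-\kappa}$ and $(\lambda/\Phi)^\kappa$. Hence, for $\max_j|y_j|\le1/2$,

$$e^{-y\cdot t}\mathcal FK^{(1)}(t)\le C\lambda^{\kappa-1/2}e^{-(a-\kappa)|t|_1},\qquad \mathcal FK^{(2)}(t)\le C\lambda^\kappa e^{-(a-\kappa)|t|_1}.$$

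Every derivative of $\Phi$ is $O(\Phi)$. So the same bounds hold, uniformly in $\lambda$, for the moduli of the derivatives of the left sides up to order $d+1$. Fourier inversion and integration by parts give $\|K^{(1)}(\cdot+iy)\|_{L^1}\le C\lambda^{\kappa-1/2}$ and $\|K^{(2)}\|_{L^1}\le C\lambda^\kappa$.

Therefore $\theta=\theta^{(1)}+\theta^{(2)}$ on $\mathbb R^d$, where $\theta^{(1)}=K^{(1)}*\theta^\circ$ is holomorphic and $O(\lambda^{\kappa-1/2})$ on $\mathbb T$, and $\theta^{(2)}=O(\lambda^\kappa)$. Apply Lemma 2(c) to $\theta^{(1)}u$ and Lemma 2(d) to $\theta^{(2)}u$. ∎

*The initial estimator* Until (4) is proved, we work on the event of Lemma 1. Let $z\in\mathbb T'$ and $x=\mathrm{Re}\,z$, and let $x^*$ be the point of $\Omega$ nearest to $x$. For $w\in\Omega$ we have $|x-w|_1=|x-x^*|_1+|x^*-w|_1$, and so $K(x-w)/D(x)\le CK(x^*-w)$. Since $\hat m_0=K(P_ny)/K(P_n1)$, (7) and Lemma 1 give

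$$|\hat m_0(z)-m(x^*)|\le C\varepsilon_n+C\int_\Omega K(x^*-w)|m(w)-m(x^*)|dw=o(1).$$

The last step holds because $\Sigma(R)$ is uniformly equicontinuous in the original scale: for each $u$, the approximants $\eta^{[u]}$ are uniformly Lipschitz. Hence $\hat\eta_0$ is holomorphic and bounded by a constant $C_2$ on $\mathbb T'$. Also $\|e_0\|_\infty\le\varsigma_n$ for a nonrandom $\varsigma_n\to0$, which we take to be at least $R(\Lambda)$.

For $0\le k\le B$, put

$$a_k^0=\max\big[R(0)(k+1)^{-\kappa},\ R\{h^{-1}\log(k+1)\}\big],\qquad a_k=\min(\varsigma_n,a_k^0).$$

By log-convexity, $(k+1)^\kappa a_k^0=\max_{0\le s\le\log(k+1)}e^{\kappa s}R(s/h)$. Therefore

$$a_k\ge R(\Lambda),\qquad (k+1)^\kappa a_k\text{ is nondecreasing},\qquad \max_{k\le B}L_k^qa_k\to0\ \text{ for every }q.\tag{10}$$

For the last assertion, use $a_k\le\varsigma_n$ for $k$ below a large constant, and $a_k\le a_k^0$ with (vi) above it.

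We claim that

$$\|\Pi_k(De_0)\|_\infty\le CL_k^pa_k.\tag{11}$$

Lemma 2(d) gives the bound with $\varsigma_n$ in place of $a_k$. Lemma 3 with $j=0$ gives $\|\Pi_k(D\hat\eta_0)\|_\infty\le CL_k^p(k+1)^{-\kappa}$. It remains to bound $\Pi_k(D\eta)$ by $CL_k^pa_k^0$.

Put $S=\log(k+1)$ and $s_l=\min(l,S)$, and write

$$\eta=\eta^{[0]}+\sum_{l=1}^{\lceil S\rceil}\big(\eta^{[s_l/h]}-\eta^{[s_{l-1}/h]}\big)+\big(\eta-\eta^{[S/h]}\big).$$

The first and last terms contribute at most $CL_k^pa_k^0$, by Lemma 2(c) and (d). The $l$th difference is bounded on $\mathbb T$ by $2R(s_{l-1}/h)e^{s_l/2}$. By Lemma 2(c), it contributes at most $CL_k^da_k^0e^{-(1/2-\kappa)(S-s_{l-1})}$. Summing the geometric series proves (11).

*The nonlinear iteration* Put $\alpha_j=ML_j^p(a_j+\varepsilon_n)$, where the constant $M\ge1$ is chosen below. By (10), $\max_{j\le B}L_j^q\alpha_j\to0$ for every $q$, and $\alpha_l\le C\alpha_j$ for $\lfloor j/2\rfloor\le l\le j$. The constants $C$ below do not depend on $M$, once $n$ is large given $M$.

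We prove by induction that, for $j\le B$,

$$\hat\eta_j\text{ is holomorphic on }\mathbb T',\qquad \sup_{\mathbb T'}|\hat\eta_j|\le C_2+j,\qquad\|e_j\|_\infty\le\alpha_j.\tag{12}$$

This holds for $j=0$. Suppose that it holds for all $j<k$, where $k\le B$.

*Step 1: one update.* Let $j<k$. Lemma 1 and (12) give $\|\psi_j\|_*\le C\alpha_j$. Up to a positive constant, the derivative of the objective in (2) is $v_j(z)-\delta D_j(z,\delta)$, where

$$D_j(\cdot,\delta)=-KP_n\int_0^1q_2(\hat\eta_j+s\delta,y)\,ds .$$

By (7) and Lemma 1, for $z\in\mathbb T'$ and small complex $\delta$,

$$|v_j/D|\le C\alpha_j,\qquad|D_j/D-1|\le C(\alpha_j+|\delta|).$$

Rouché's theorem gives exactly one zero, counted with multiplicity, in $|\delta|<3C\alpha_j$. It is holomorphic in $z$ by the implicit function theorem, and it is real for real $z$ by uniqueness. It therefore extends $\delta_j$. This proves the first two assertions of (12) for $j+1$. With $\theta_j=D/D_j(\cdot,\delta_j)-1$, which is holomorphic on $\mathbb T'$,

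$$D\delta_j=v_j+\theta_jv_j,\qquad\sup_{\mathbb T'}(|\delta_j|+|\theta_j|)\le C\alpha_j.\tag{13}$$

Taylor expansion shows that $\psi_j-\xi+e_j\mu_n$ has variation at most $C\alpha_j^2$ on each cube. In $e_j(\mu_n-\mu)$, write $e_j=(\hat\eta_j-\eta^{[\Lambda]})+(\eta^{[\Lambda]}-\eta)$. The first part is holomorphic and $O(B+1)$ on $\mathbb T'$, and the second is covered by the last function in Lemma 1. Thus

$$\|e_j(\mu_n-\mu)\|_*\le C\varepsilon_n\{\alpha_j+R(\Lambda)+\tau(B+1)\}\le C\alpha_j^2,$$

and so

$$\psi_j=\xi-e_j\mu+\zeta_j,\qquad\|\zeta_j\|_*\le C\alpha_j^2.\tag{14}$$

Similarly, $\psi_{j+1}-\psi_j+\delta_j\mu_n$ has variation at most $C\alpha_j\|\delta_j\|_\infty$ on each cube, and $\|\delta_j(\mu_n-\mu)\|_*\le\varepsilon_n(\|\delta_j\|_\infty+\tau)$. By (13), $\delta_j\mu=(1+\theta_j)v_j\nu$ and $\|\delta_j\|_\infty\le C\|v_j\|_\infty$. Hence

$$v_{j+1}=(1-A)v_j+K\zeta_j',\qquad\|\zeta_j'\|_*\le C\alpha_j(\|v_j\|_\infty+\tau).\tag{15}$$

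*Step 2: decay of the smoothed score.* Fix $j<k$ and put $j_0=\lfloor j/2\rfloor$. For $0\le l\le j-j_0$, (15) gives

$$v_{j_0+l}=\Pi_lK\psi_{j_0}+\sum_{0\le s<l}\Pi_{l-1-s}K\zeta'_{j_0+s}.$$

Let $M_1=\alpha_j+\max_{0\le l\le j-j_0}(l+1)\|v_{j_0+l}\|_{(l)}$. Then $\|\zeta'_{j_0+s}\|_*\le C\alpha_jM_1/(s+1)$. The norms $\|\cdot\|_{(l)}$ decrease in $l$, and

$$\sum_{0\le s<l}\frac{l+1}{(l-s)(s+1)}\le2L_l.$$

So Lemma 2(a) yields $M_1\le CL_j^{2d}\alpha_j(1+L_jM_1)$. Since $L_j^p\alpha_j=o(1)$, it follows that $M_1\le CL_j^{2d}\alpha_j$. Taking $l=j-j_0$ gives

$$\|v_j\|_{(j)}\le CL_j^{2d}\alpha_j/(j+1).\tag{16}$$

*Step 3: accumulation of the errors.* By (13) and (14),

$$De_{j+1}=(1-A)(De_j)+K\xi+K\zeta_j+\theta_jv_j\quad\text{on }\Omega.$$

Therefore

$$De_k=\Pi_k(De_0)+\sum_{l<k}\Pi_lK\xi+\Xi_k,\qquad \Xi_k=\sum_{j<k}\Pi_{k-1-j}(K\zeta_j+\theta_jv_j).\tag{17}$$

Lemmas 2(a) and 3, with (13), (14) and (16), give

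$$\|\Xi_k\|_\infty\le C\sum_{j<k}\alpha_j^2\left\{\frac{L_k^{2d}}{k-j}+\frac{L_k^pL_j^{2d}}{j+1}\Big(\frac{j+1}k\Big)^\kappa\right\}.$$

Now $\alpha_j^2\le2M^2L_j^{2p}(a_j^2+\varepsilon_n^2)$. By (10), uniformly in $j<k\le B$,

$$L_j^{2p}a_j^2\le o(1)\,L_j^{-2d-2}\,a_k\Big(\frac{k+1}{j+1}\Big)^\kappa .$$

Moreover,

$$\sum_{j<k}\frac1{k-j}\Big(\frac{k+1}{j+1}\Big)^\kappa\le CL_k,\qquad\sum_{j\ge0}\frac1{(j+1)L_j^2}<\infty.$$

Combining these bounds,

$$\|\Xi_k\|_\infty\le M^2\{o(1)L_k^pa_k+CL_k^{4p}\varepsilon_n^2\}=o(\alpha_k).\tag{18}$$

By (11) and Lemmas 1 and 2(a), the first two terms in (17) are at most $CL_k^p(a_k+\varepsilon_n)$. Thus $\|e_k\|_\infty\le\{C/M+o(1)\}\alpha_k$, uniformly in $k$. Taking $M=\max(1,2C)$ completes the induction.

*Bias* Put $W_x=\sum_{l<B}\Pi_lK^x$. Since $A$ is self-adjoint on $H$,

$$Z(x):=\frac1{D(x)}\sum_{l<B}\Pi_lK\xi(x)=\frac1{ND(x)}\sum_{i=1}^nW_x(X_i)\xi_i .$$

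The function $W_x$ is nonrandom, so $EZ(x)=0$. Now (4) follows from (11), (17) and (18) with $k=B$, because $4p+2d+2=10d+6$.

Lemma 2(b) gives

$$|W_x(y)|\le CL_B^pe^{-c|x-y|}\qquad(x,y\in\Omega).\tag{19}$$

In particular, $\{EZ(x)^4\}^{1/4}\le CL_B^ph^{-d}\le n$. We also have $|\tilde\eta_B|\le n$, the exceptional event has probability at most $n^{-8}$, and $r_n\ge1/n$. Off that event, $\tilde\eta_B=\hat\eta_B$ by (12). The Cauchy–Schwarz inequality therefore gives

$$E\{\tilde\eta_B(x)-\eta(x)-Z(x)\}^2\le Cr_n^2.\tag{20}$$

This proves (a).

*Variance* Let $x=x_0/h$. Choose $\ell_n$ with $h\ell_n\to0$ and $\ell_n/\log\log n\to\infty$. By (iii), uniformly on $|y-x|\le\ell_n$, we have $D(y)=(f\rho)(x)+o(1)$, and the density of $\nu$ is $1+o(1)$. By (19), the integral of $W_x^2$ over the rest of $\Omega$ is $o(1)$. Hence

$$N\,\mathrm{var}\,Z(x)=D(x)^{-2}\int_\Omega W_x^2f\sigma^2\rho^2g'(m)^2=\{\mathcal V(x)+o(1)\}\|W_x\|_\nu^2+o(1).\tag{21}$$

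To evaluate the norm, consider

$$\Gamma(\lambda)=\langle(A+\lambda)^{-1}K^x,K^x\rangle_H=\sup_{0\ne u\in H}\frac{|u(x)|^2}{\|u\|_\nu^2+\lambda\|u\|_H^2}.$$

This is the reciprocal of the regularized Christoffel function of Pauwels et al. (2018). We localize it with a rapidly decreasing multiplier, a device from the theory of orthogonal polynomials (see Máté et al. 1991). We show that, for any sequence $\lambda=\lambda_n\to0$ and $S=\log(1/\lambda)$,

$$\Gamma(\lambda)\sim c_dS^d.\tag{22}$$

Fix $0<\epsilon<1$. Let $\varphi$ have Fourier transform $c_d^{-1}1\{|t|_1\le1\}$. The unit $\ell_1$ ball has volume $(2\pi)^dc_d$, so $\varphi(0)=1$, $|\varphi|\le1$ and $\int\varphi^2=1/c_d$.

For the lower bound, take $u=\varphi\{(1-\epsilon)S(\cdot-x)\}$. Then $\lambda\|u\|_H^2\le e^{-\epsilon S}\|u\|_{L^2}^2$ and $\|u\|_\nu\sim\|u\|_{L^2}$. Thus $\Gamma(\lambda)\ge\{1+o(1)\}c_d(1-\epsilon)^dS^d$.

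For the upper bound, put

$$\chi(z)=\prod_j\left[\frac{\sin\{\epsilon(z_j-x_j)\}}{\epsilon(z_j-x_j)}\right]^{\lceil S\rceil}.$$

Then $\chi(x)=1$ and $|\chi|\le Ce^{d\epsilon S/2}$ on $\mathbb T$. On $\mathbb R^d$ we have $|\chi|\le1$, and $|\chi(y)|\le\lambda$ when $\max_j|y_j-x_j|\ge e/\epsilon$. Hence, uniformly in $u\in H$,

$$\|\chi u\|_{L^2}^2\le\{1+o(1)\}\|u\|_\nu^2+\lambda^2\|u\|_H^2 .$$

Split the Fourier inversion integral for $(\chi u)(x)$ at $|t|_1=S'=(1+2d\epsilon)S$. The Cauchy–Schwarz inequality gives

$$|u(x)|\le(c_dS'^d)^{1/2}\|\chi u\|_{L^2}+CS^{d/2}e^{-S'/2}\|\chi u\|_H .$$

The last term is at most $CS^{d/2}e^{-d\epsilon S/2}\lambda^{1/2}\|u\|_H=o(1)\lambda^{1/2}\|u\|_H$. Therefore $\Gamma(\lambda)\le\{1+o(1)\}c_dS'^d$. Letting $\epsilon\to0$ proves (22).

Now $W_x=G(A)K^x$, where $G(t)=\{1-(1-t)^B\}/t$. Hence $\|W_x\|_\nu^2=\langle AG(A)^2K^x,K^x\rangle_H$. On $[0,1]$ we have $(t+1/B)^{-1}\le G(t)\le\min(B,1/t)$, so

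$$\frac3{t+1/B}-\frac2{t+1/(2B)}\le\frac t{(t+1/B)^2}\le tG(t)^2\le\frac{1+\epsilon}{t+\epsilon/B}.$$

The spectral theorem gives

$$3\Gamma(1/B)-2\Gamma\{1/(2B)\}\le\|W_x\|_\nu^2\le(1+\epsilon)\Gamma(\epsilon/B).$$

By (22), and since $\epsilon$ is arbitrary, $\|W_x\|_\nu^2\sim c_d(\log B)^d$. Then (21) gives $\mathrm{var}\,Z(x)\sim s_n^2$.

By (19), the third absolute moments of the summands of $Z(x)$ add up to $O(L_B^{3p}N^{-2})=o(s_n^3)$. Lyapunov's theorem, (4) and (20) complete the proof of (b). ∎

### A.3 Proof of Theorem 3

We return to the original scale. Note that $\Lambda\sim\{\log n/(2\gamma)\}^{1/r}$ and $\mathcal V=1/(f\rho)$.

*Upper bound* The natural parameters range over a compact subset of the open parameter space, so (ii) holds uniformly over $\Sigma(R)$. Since $h\asymp(\log n)^{1-1/r}$, condition (vi) holds. With $\kappa=1/(3d)$,

$$(\log n)^{2d+1}R(\Lambda)=R_0n^{-1/2},\qquad B^{-\kappa}=n^{-2/3}.$$

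Hence $r_n=O(n^{-1/2})=o(s_n)$.

Over $\Sigma(R)$, the functions $\rho$, $g'(m)^2$ and $\sigma^2=V(m)$ are equicontinuous and bounded away from zero and infinity. Thus (21) and (22) hold uniformly, as does (20). It follows that $\mathcal R_n\{\tilde\eta_B(x_0)\}\to c_d$.

*Lower bound* We use a one-parameter subfamily, as is usual for such classes (Golubev et al. 1996). Fix $T>0$ and $0<\epsilon<1$, and put $\Lambda'=(1-\epsilon)\Lambda$. With $s_n$ evaluated at $\eta\equiv0$, let

$$\eta_t(x)=ts_n\varphi\{\Lambda'(x-x_0)\},\qquad|t|\le T.$$

Since $R(\Lambda')=n^{-(1-\epsilon)^r/2+o(1)}$ and $s_n=n^{-1/2+o(1)}$, we have $|\eta_t|\le R(\Lambda')$ for large $n$. Taking $\eta_t^{[u]}=0$ for $u<\Lambda'$, and $\eta_t^{[u]}=\eta_t$ otherwise, shows that $\eta_t\in\Sigma(R)$.

Let $\rho_t$ correspond to $\eta_t$. Uniformly in $|t|\le T$, the Fisher information of the sample satisfies

$$I_n(t)=ns_n^2\int\varphi^2\{\Lambda'(x-x_0)\}\rho_t(x)f(x)dx\to(1-\epsilon)^{-d}.$$

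The van Trees inequality (Gill and Levit 1995), with prior density $T^{-1}\cos^2\{\pi t/(2T)\}$ on $[-T,T]$, states that every estimator of $t$ has quadratic Bayes risk at least $\{\sup_tI_n(t)+\pi^2/T^2\}^{-1}$. Apply it to $T_n/s_n$. Since $\eta_t(x_0)=ts_n$ and $\rho_t(x_0)/\rho_0(x_0)\to1$ uniformly,

$$\liminf_{n\to\infty}\ \inf_{T_n}\mathcal R_n(T_n)\ge\frac{c_d}{(1-\epsilon)^{-d}+\pi^2/T^2}.$$

Letting $T\to\infty$ and $\epsilon\to0$ completes the proof. ∎
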